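# Best constants for the limit accuracy in bound constrained optimization of noisy functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Suppose that a function of $n$ variables with $\gamma$-Lipschitz gradient is minimized over a box, using values that are wrong by at most $\Delta$. For small noise, the reduced gradient can be brought down to the order $\sqrt{\gamma\Delta}$. We determine the best dimension-free constants in this estimate as $\Delta/\gamma\to0$, for deterministic methods that may use any finite number of function values.

In the maximum norm the constant is $2$. It is reached by a grid search whose error bound cannot be improved, in any dimension, by a method ignorant of $\gamma$ and $\Delta$. Knowing them saves at most the fraction $2^{-n}$. In the Euclidean norm on a cube the constant is $\sqrt8$. If all nearly optimal points keep away from the boundary and the full gradient is to be made small, it is $\sqrt{8/3}$, whatever the norm. The last two constants are upper bounds in each dimension and are sharp as $n\to\infty$.

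We also show that a method ignorant of $\gamma$ and $\Delta$ can confine a point of optimal order to $n+1$ candidates, but not to $n$. The cost of all our methods is exponential in $n$.

**KEY WORDS:** bound constrained optimization, noisy functions, limit accuracy, grid algorithm, best constants, Dvoretzky's theorem.

MSC Classification: 90C56, 90C30, 41A44

## 1 Introduction

The problem studied here is

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[0,1]^n, \tag{1}$$

with optimal value $f^*$. A method may request values $f^\sigma(x)$ at feasible points. About these we know only that

$$|f^\sigma(x)-f(x)|\le\Delta. \tag{2}$$

For a given norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the gradient $g$ of $f$ shall satisfy

$$\|g(x)-g(y)\|_*\le\gamma\|x-y\|\quad(x,y\in\Omega). \tag{3}$$

Stationarity is measured by the reduced gradient $g^{red}(x)=\mathrm{red}_x\,g(x)$, where

$$(\mathrm{red}_x\,p)_i=\begin{cases}\min(p_i,0)&\text{if }x_i=0,\\ \max(p_i,0)&\text{if }x_i=1,\\ p_i&\text{otherwise.}\end{cases} \tag{4}$$

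Elster & Neumaier [6], extending work of Glad & Goldstein [8], treat the maximum norm. They assume $f\in C^2$ and $\sum_{i,j}|f''_{ij}|\le\gamma$, which implies (3). Their Theorem 2 states that the best point $z$ found by their algorithm on a grid of size $h$ satisfies

$$\|g^{red}(z)\|_1\le C(\gamma h+2\Delta/h). \tag{5}$$

Hence, for small noise, some grid yields the optimal order $\sqrt{\gamma\Delta}$. The constant $C$ comes from a finiteness argument in dimension $n$ and is not evaluated. The good grid cannot be singled out either, since $\gamma$ and $\Delta$ are unknown to the algorithm.

Later work has concentrated on orders of magnitude. Lucidi & Sciandrone [15] bound the limit accuracy of a coordinate search for (1). For unconstrained problems in the Euclidean norm, the finite difference analysis of Berahas et al. [3] and the trust region analysis of Chaudhry et al. [4] give the order $\sqrt{n\Delta}$ for fixed $\gamma$. Jin et al. [10] study second order stationary points of functions with Lipschitz Hessian. They show that the tolerable noise is independent of $n$, up to unspecified constants, if exponentially many evaluations are allowed, but not if only polynomially many are. For convex problems see Loginov et al. [14].

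Best constants are classical for estimating a derivative at a *prescribed* point (Landau [12]). These results do not settle our question, because an optimization method chooses its own point. To our knowledge, best constants for that situation have not been determined.

By a *method* we mean a deterministic rule that requests finitely many values and returns a point $x\in\Omega$. For $\gamma,\Delta>0$, the *limit accuracy* $A$ is the infimum of the bounds on $\|g^{red}(x)\|_*$ that a method can guarantee under (2) and (3). Here the method may depend on $\gamma$ and $\Delta$. If it depends on neither, we call it *blind*.

We call a problem *interior* if

$$f(x)\le f^*+3\Delta,\quad \|s\|\le2\sqrt{\Delta/\gamma}\quad\Longrightarrow\quad x+s\in\Omega. \tag{6}$$

The number $A^\circ$ is defined like $A$, but for interior problems only and with the full gradient $g$ in place of $g^{red}$. Table I collects our main results.

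**Table I:** Bounds for the limit accuracy, in units of $\sqrt{\gamma\Delta}$

| quantity | norm | restriction | lower bound | upper bound |
|---|---|---|---|---|
| $A$ | maximum | $4\Delta\le\gamma$ | $2(1-2^{-n})$ | $2(1+\Delta/\gamma)$ |
| $A$ | maximum | $n=1$, $16\Delta\le3\gamma$ | $\sqrt3$ | $\sqrt3$ |
| $A$ | Euclidean | $8\Delta<\gamma$ | $\sqrt8\,(1-3/\sqrt n)$ | $\sqrt8$ |
| $A^\circ$ | arbitrary | for the lower bound: $n\ge n_0(\varepsilon)$, $\Delta/\gamma$ small | $\sqrt{8/3}-\varepsilon$ | $\sqrt{8/3}$ |

Section 2 describes two methods. One is a blind grid search. The other minimizes an upper envelope of the data.

In Section 3 we prove the upper bounds. In particular, the right hand side of (5) is replaced by $\gamma h/2+2\Delta/h$ in all dimensions, and the unidentified good point is replaced by a list of $n+1$ candidates. The price is a refinement test with $2^n$ evaluations, where [6] uses about $n$.

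Section 4 contains the lower bounds, which apply regardless of the number of evaluations. The hardest is the last one in Table I. It combines a random point set in the spirit of Rogers' coverings [16] with Dvoretzky's theorem [5].

## 2 The algorithms

No point is evaluated twice, so that $f^\sigma$ may be treated as a function even if the noise is stochastic. For $h=1/M$ with a positive integer $M$, the *$h$-grid* is $\Omega\cap h\mathbb Z^n$.

Let $x\in\Omega$, and suppose that $x$ lies on the $h$-grid or that $0<h\le\frac12$. We define $S(x,h)=S_1\times\dots\times S_n$ and the rounded point $[x]_h$ by

$$\big(S_i,\ ([x]_h)_i\big)=\begin{cases}(\{0,1\},\ 0)&\text{if }x_i<h,\\ (\{0,-1\},\ 1)&\text{if }x_i>1-h,\\ (\{1,-1\},\ x_i)&\text{otherwise.}\end{cases} \tag{7}$$

To *poll* with step $h$ means to evaluate $f^\sigma$ at $x$ and at the $2^n$ points $x+hs$, $s\in S(x,h)$. All of these are feasible. The **grid algorithm** has an even input parameter $M_{\max}$ and two phases.

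**Phase I (descent and refinement):**

STEP 1. Put $M=1$ and $x=0$.

STEP 2. Poll with step $1/M$.

STEP 3. If the best poll point is strictly better than $x$, replace $x$ by it and goto Step 2.

STEP 4. Record $z^M=x$. If $M=M_{\max}$, enter Phase II. Otherwise increase $M$ by one, move $x$ to a nearest point of the new grid, and goto Step 2.

Only the last poll on each grid enters the analysis. Any other means of finding better grid points, such as the quadratic models of [6], may therefore precede it.

**Phase II (selection):**

STEP 1. Poll with each of the steps $h=j/M$, $j=1,\dots,M/2$.

STEP 2. If some poll point is strictly better than $x$, replace $x$ by it and goto Step 1.

STEP 3. Return as candidates the distinct points among $[x]_h$, $h=j/M$, $j=1,\dots,M/2$.

The set of rounded components grows with $h$, so there are at most $n+1$ candidates. Both phases terminate, since $f^\sigma$ decreases strictly on each of finitely many finite grids.

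The second method requires $\gamma>0$ and a grid size $h$, but not $\Delta$. Let $D$ be the diameter of $\Omega$ in the given norm.

**Envelope method:**

STEP 1. Evaluate $f^\sigma$ on the whole $h$-grid $X$.

STEP 2. For $x\in\Omega$ and $\nu\in\mathbb R^n$ with $\mathrm{red}_x\,\nu=0$, put

$$\Phi(x,\nu)=\max_{y\in X}\Big[f^\sigma(y)-\nu^t(y-x)-\frac\gamma2\|y-x\|^2\Big]. \tag{8}$$

STEP 3. Choose such a pair with $\Phi(x,\nu)\le\inf\Phi+\gamma hD^2$, and return $x$.

For $\nu=0$, (8) is a sup-convolution as in Lasry & Lions [13]. Judging a point by the worst values near it is also the idea of sharpness-aware minimization [7]. The vector $\nu$ plays the role of the Lagrange multipliers. We use this method to establish constants and do not propose it for practical computation.

## 3 Convergence analysis

We shall repeatedly use the following consequence of (3):

$$|f(y)-f(x)-g(x)^t(y-x)|\le\frac\gamma2\|y-x\|^2\quad(x,y\in\Omega). \tag{9}$$

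Up to and including Theorem 2, the norm is the maximum norm and $\gamma,\Delta\ge0$. The first result adapts the usual estimate for an unsuccessful poll (cf. Kolda et al. [11]).

**Proposition 1:** Let $x,h$ be as in (7), and suppose that $f^\sigma(x+hs)\ge f^\sigma(x)$ for all $s\in S(x,h)$. Then

$$\|g^{red}([x]_h)\|_1\le\frac{\gamma h}2+\frac{2\Delta}h+\gamma\|[x]_h-x\|_\infty. \tag{10}$$

**Proof:** Write $y=[x]_h$ and $\chi=\|\mathrm{red}_y\,g(x)\|_1$. By (4) and (7), some $s\in S(x,h)$ has $g(x)^ts=-\chi$. Then (2) and (9) give

$$0\le f^\sigma(x+hs)-f^\sigma(x)\le-h\chi+\frac{\gamma h^2}2+2\Delta .$$

The map $\mathrm{red}_y$ does not increase $\ell_1$-distances. Hence $\|g^{red}(y)\|_1\le\chi+\gamma\|y-x\|_\infty$, and (10) follows. □

**Theorem 1:** In every dimension, the points recorded in Phase I satisfy

$$\|g^{red}(z^M)\|_1\le\frac{\gamma h}2+\frac{2\Delta}h,\qquad h=1/M. \tag{11}$$

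**Proof:** The last poll at $z^M$ was unsuccessful, and $[z^M]_h=z^M$. □

For $\gamma,\Delta>0$ we put

$$E=\min_{0<h\le1}\Big(\frac{\gamma h}2+\frac{2\Delta}h\Big)=\begin{cases}2\sqrt{\gamma\Delta}&\text{if }4\Delta\le\gamma,\\ \gamma/2+2\Delta&\text{otherwise.}\end{cases} \tag{12}$$

**Corollary.** We have $A\le E$ if $4\Delta\ge\gamma$, and $A\le(1+\Delta/\gamma)E$ otherwise. For large $M_{\max}$, one of the points $z^M$ meets this bound.

**Proof:** In the first case take $M=1$. In the second let $M$ be an integer nearest to $m=\sqrt{\gamma/(4\Delta)}>1$. Since $|M-m|\le\frac12$ and $M\ge m/2$, the right hand side of (11) is

$$\sqrt{\gamma\Delta}\Big(2+\frac{(M-m)^2}{Mm}\Big)\le\sqrt{\gamma\Delta}\Big(2+\frac1{2m^2}\Big)=\Big(1+\frac\Delta\gamma\Big)E.\qquad\square$$

A blind method does not know the right $M$. Phase II reduces the choice to a list whose length stays bounded as the grid is refined.

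**Theorem 2:** One of the at most $n+1$ candidates $y$ returned by Phase II satisfies

$$\|g^{red}(y)\|_1\le2\sqrt{3\gamma\Delta}+4\Delta+\frac{3\gamma}{2M_{\max}}. \tag{13}$$

**Proof:** By Proposition 1, $\|g^{red}([x]_h)\|_1\le\frac32\gamma h+2\Delta/h$ for every step $h$ used in Phase II. Let $h_*=\min\big(\frac12,\sqrt{4\Delta/(3\gamma)}\big)$, with $h_*=\frac12$ if $\gamma=0$. One of the steps lies in $[h_*,h_*+1/M_{\max}]$. For this step,

$$\tfrac32\gamma h\le\sqrt{3\gamma\Delta}+\frac{3\gamma}{2M_{\max}},\qquad \frac{2\Delta}h\le\max\big(\sqrt{3\gamma\Delta},\,4\Delta\big).\qquad\square$$

We turn to the envelope method, with an arbitrary norm and $\gamma,\Delta>0$. A poll uses only the fact that a large gradient produces low values downhill. The envelope also detects the high values uphill.

**Proposition 2:** Let $(x,\nu)$ be chosen by the envelope method. Put $g=g(x)$ and $\eta=3\gamma hD^2$. Then $f(x)\le f^*+2\Delta+\eta$, and whenever $x+u\in\Omega$ and $x-v\in\Omega$,

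$$(g-\nu)^tu-\gamma\|u\|^2+g^tv-\frac\gamma2\|v\|^2\le2\Delta+\eta. \tag{14}$$

**Proof:** For any admissible pair and any $y\in X$, (2) and (9) give

$$\Phi(x,\nu)\ge f(x)-\Delta+(g(x)-\nu)^t(y-x)-\gamma\|y-x\|^2. \tag{15}$$

An arbitrary $y\in\Omega$ is a convex combination of the vertices $y'$ of a grid cell. These satisfy $\|y'-y\|\le hD$, and hence $\|y'-x\|^2\le\|y-x\|^2+2hD^2$. By averaging, (15) holds for all $y\in\Omega$ once $2\gamma hD^2$ is subtracted on the right. In particular, $y=x$ shows that $\inf\Phi$ is finite.

If $x^*$ solves (1), the pair $(x^*,g(x^*))$ is admissible, and (9) gives $\Phi(x^*,g(x^*))\le f^*+\Delta$. So the chosen pair has $\Phi(x,\nu)\le f^*+\Delta+\gamma hD^2$. With $y=x+u$ we obtain

$$f(x)-f^*+(g-\nu)^tu-\gamma\|u\|^2\le2\Delta+\eta .$$

The first assertion is the case $u=0$. The second follows because

$$f(x)-f^*\ge f(x)-f(x-v)\ge g^tv-\frac\gamma2\|v\|^2.\qquad\square$$

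**Theorem 3:**

(i) For every norm and every $n$, we have $A^\circ\le\sqrt{8\gamma\Delta/3}$.

(ii) For the Euclidean norm, every $n$, and $8\Delta<\gamma$, we have $A\le\sqrt{8\gamma\Delta}$.

The envelope method approaches both bounds as $h\to0$.

**Proof:** (i) Let $h$ be so small that $\eta\le\Delta$. By Proposition 2, condition (6) applies to $x$. Thus $x$ is an interior point and $\nu=0$. Choose a unit vector $e$ with $g^te=\|g\|_*$, and put $\tau=\sqrt{8\Delta/(3\gamma)}$. By (6) we may insert $u=\frac\tau2e$ and $v=\tau e$ into (14). This gives

$$\tfrac32\tau\|g\|_*-\tfrac34\gamma\tau^2\le2\Delta+\eta,$$

that is, $\|g\|_*\le\sqrt{8\gamma\Delta/3}\,\big(1+\eta/(4\Delta)\big)$.

(ii) Let $h$ be so small that $8\Delta+4\eta<\gamma$. The left side of (14) is now a sum over the components. Put

$$a_i=\min(|g_i^{red}(x)|,\gamma),\qquad \tau_i=\frac{a_i}{2\gamma}\,\mathrm{sign}\,g_i,$$

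so that $|\tau_i|\le\frac12$.

If $x_i-\tau_i\in[0,1]$, take $u_i=0$ and $v_i=\tau_i$. Component $i$ then contributes at least $3a_i^2/(8\gamma)$. By (4), this case includes all components at a bound.

Otherwise $\nu_i=0$ and $x_i+\tau_i\in[0,1]$. Take $u_i=\tau_i$ and $v_i=0$. The contribution is at least $a_i^2/(4\gamma)$.

Consequently $\sum a_i^2\le\gamma(8\Delta+4\eta)<\gamma^2$. Hence $a_i=|g_i^{red}(x)|$ for all $i$, and $\|g^{red}(x)\|_2^2\le\gamma(8\Delta+4\eta)$. □

## 4 Worst case examples

Our lower bounds use the standard adversary principle of information-based complexity [17]. Call a family of functions satisfying (3) *indistinguishable* if any two members differ by at most $2\Delta$ at every point. The average $f^\sigma$ of their pointwise supremum and infimum then satisfies (2) for every member. Given these data, a method returns the same point for all members. So if each $x\in\Omega$ has $\|g^{red}(x)\|_*\ge a$ for some member, then $A\ge a$. The same argument applies to $A^\circ$. We write $t_+=\max(t,0)$.

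**Theorem 4:** For the maximum norm the following statements hold.

(i) $A\ge(1-2^{-n})E$ for all $n\ge1$ and $\gamma,\Delta>0$.

(ii) Let $n\ge1$ and $0<h\le1$. Suppose that a blind method guarantees $\|g^{red}(x)\|_1\le\alpha\gamma+\beta\Delta$ for all $\gamma,\Delta\ge0$, where $\alpha\le h/2$ and $\beta\le2/h$. Then $\alpha=h/2$ and $\beta=2/h$.

(iii) If $n=1$ and $0<16\Delta\le3\gamma$, then $A=\sqrt{3\gamma\Delta}$.

**Proof:** We use Landau's extremal function

$$\phi(t)=\Delta-\int_0^t(E-\gamma u)_+\,du\qquad(0\le t\le1).$$

By (12) it decreases from $\Delta$ to $-\Delta$. Its derivative is $\gamma$-Lipschitz, and $\phi'(0)=-E$.

(i) Put $\delta=2^{-n}E$ and

$$f_0(x)=\delta\sum_{j=1}^n2^{j-1}x_j,\qquad f_i(x)=f_0(x)+\phi(x_i)\quad(i=1,\dots,n).$$

This family is indistinguishable. If no component of $x$ vanishes, the reduced gradient of $f_0$ has norm $(2^n-1)\delta=E-\delta$. Otherwise let $i$ be the first index with $x_i=0$. The reduced gradient of $f_i$ then has norm at least

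$$\delta\sum_{j<i}2^{j-1}+(E-2^{i-1}\delta)=E-\delta .$$

(ii) Supply the data $f^\sigma(x)=\delta\sum_jx_j$ with $\delta>0$. They may stem from a problem with $\gamma=\Delta=0$, so the method must return $x=0$. For any $\gamma,\Delta>0$ they may also stem from $f(x)=f^\sigma(x)+\phi(x_1)$. Hence $\alpha\gamma+\beta\Delta\ge E-\delta$. Now let $\delta\to0$ and take $\Delta=\gamma h^2/4$, for which $E=\gamma h/2+2\Delta/h$.

(iii) Rescale so that $\gamma=\Delta=1$ and $\Omega=[0,l]$. With $h=2/\sqrt3$ we have $l\ge2h$, $1/h=3h/4$ and $\sqrt3=3h/2$.

For the lower bound, let $\psi$ be the odd function with $\psi'(t)=(h-|t|)_+$. Put

$$f_0(y)=\tfrac h2y-\tfrac43+\tfrac12(2h-y)_+^2,\qquad f_x(y)=\tfrac h2y+\psi(y-x)\quad(0<x\le l).$$

Here $f_0$ differs from $\frac h2y$ by at most $\frac43$, and the other members differ from it by at most $\frac23$. So the family is indistinguishable. Moreover $f_0'(0)=-\sqrt3$, and $f_x'(x)=\sqrt3$ for $x>0$.

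For the upper bound, let $Q(x)=(f^\sigma(x+h)-f^\sigma(x-h))/(2h)$. By (2) and (9),

$$|Q(x)-f'(x)|\le\tfrac54h,\qquad |Q(x)-f'(x\pm h)|\le\tfrac74h .$$

If $Q(h)\ge h/4$, return $0$. If not, and $Q(l-h)\le-h/4$, return $l$. Otherwise partition $[h,l-h]$ with mesh at most $h/2$, and return a node with $|Q|\le h/4$ if there is one. In all these cases $|g^{red}|\le3h/2$.

In the remaining case there are adjacent nodes $x<x'$ with $Q(x)<-h/4$ and $Q(x')>h/4$. Then $f'(x)\le h$ and $f'(x)\ge f'(x')-h/2\ge-3h/2$, so we may return $x$. □

**Remark 1.** We may replace $\phi''$ by a nonnegative continuous minorant close to it in $L^1$, keeping $\phi(0)$ and $\phi'(1)$. This preserves $|\phi|\le\Delta$ and changes $\phi'(0)$ arbitrarily little. Thus (i) and (ii) also hold for the smaller function class of [6].

The next result shows that the list in Theorem 2 cannot be shortened. Reading the same data once as signal and once as noise is an argument familiar from regularization theory (Bakushinskii [2]).

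**Theorem 5:** Consider the maximum norm. For every $n\ge1$ and $C>0$ there is $\rho>0$ with the following property. No blind method returning $n$ points can guarantee, for all $\gamma,\Delta\ge0$, that one of them satisfies

$$\|g^{red}\|_1\le C(\sqrt{\gamma\Delta}+\Delta)+\rho\gamma. \tag{16}$$

**Proof:** The function $\psi(t)=\sqrt{1+(t-1)^2}$ satisfies $\psi'(0)=-1/\sqrt2$. For $t\ge0$ we have $|\psi''(t)|\le1$ and $|\psi(t)-t|\le\sqrt2$. For $0<\theta\le\frac12$ put $\delta_i=\theta^{n+1-i}$ and

$$f_j(x)=\sum_{i\le j}x_i+\sum_{i>j}\delta_i\psi(x_i/\delta_i)\qquad(j=0,\dots,n).$$

With the data $f^\sigma=f_0$, the function $f_j$ satisfies (2) and (3) for

$$\Delta_j=\sqrt2\sum_{i\le j}\delta_i,\qquad\gamma_j=\sum_{i>j}1/\delta_i .$$

Summing the geometric series gives $\Delta_j\le3\theta$ and $\gamma_j\Delta_j\le6\theta$. Choose first $\theta$ and then $\rho$ so small that the right side of (16) is less than $1/\sqrt2$ for every $j$.

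A point satisfying (16) for $f_j$ must then have $x_i=0$ for $i\le j$ and $x_i>0$ for $i>j$. These $n+1$ conditions exclude each other. □

**Theorem 6:** For the Euclidean norm and $0<8\Delta<\gamma$, we have $A\ge(1-3/\sqrt n)\sqrt{8\gamma\Delta}$.

**Proof:** We may assume $n>9$. Put $a=\sqrt{8\gamma\Delta}$ and $p=a/(\gamma\sqrt n)<\frac13$. The function

$$\psi(t)=-\Delta+\int_0^t(a-2\gamma u)_+\,du$$

satisfies $|\psi|\le\Delta$. Let

$$f_0(x)=\frac\gamma2\sum_j(x_j-p)^2,\qquad f_i(x)=f_0(x)+\psi(x_i)\quad(i=1,\dots,n).$$

These functions are separable, with second derivatives in $[-\gamma,\gamma]$. So they satisfy (3) and are indistinguishable.

If no component of $x$ lies in $(0,2p)$, every component of the reduced gradient of $f_0$ has modulus at least $\gamma p$. Its norm is then at least $a$. If $0<x_i<2p$, the $i$-th component of the reduced gradient of $f_i$ is at least

$$\gamma(x_i-p)+a-2\gamma x_i\ge a-3\gamma p=(1-3/\sqrt n)\,a.\qquad\square$$

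It remains to treat interior problems. We first work in $\mathbb R^k$ with the Euclidean norm $|\cdot|$. Each member of our family will be steep at one point, with a peak on one side and a pit on the other. The members will be close to each other because no peak lies near any pit.

The next proof is an instance of Ilmanen's insertion lemma [9]. We obtain the exact constant from a convex envelope, as in Azagra et al. [1].

**Proposition 3:** Let $a,b\in\mathbb R^k$ have midpoint $z$ and distance $2r$, where $0<r\le1$. Put $\mu(t)=\max\big(\frac14,\frac12(1-t^2)\big)$. Then there is a function $F$ with 1-Lipschitz gradient such that $|\nabla F(z)|=r$ and

$$-\mu(|y-b|)\le F(y)\le\mu(|y-a|)\qquad(y\in\mathbb R^k). \tag{17}$$

**Proof:** Since $r^2\mu(t/r)\le\mu(t)$, the substitution $r^2F((y-z)/r)$ reduces the claim to the case $z=0$, $|a|=1$, $b=-a$. Define

$$\omega(t)=\begin{cases}\frac12(1-t^2)&\text{if }0\le t\le1/\sqrt2,\\ \frac12(\sqrt2-t)_+^2&\text{if }t\ge1/\sqrt2.\end{cases}$$

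Then $\max\big(0,\frac12(1-t^2)\big)\le\omega(t)\le\mu(t)$. Moreover $\omega(t)-\frac12t^2$ is concave and nonincreasing, so that $\omega(|y|)-\frac12|y|^2$ is concave. Put

$$U(y)=\min\big(\tfrac12(|y+a|^2-1),\ \omega(|y-a|)\big),$$
$$L(y)=\max\big(\tfrac12(1-|y-a|^2),\ -\omega(|y+a|)\big).$$

Thus $U-\frac12|\cdot|^2$ is concave and $L+\frac12|\cdot|^2$ is convex. We also have $L\le U$. Indeed, the first entry of $U$ exceeds the first entry of $L$ by $|y|^2$, and the other three comparisons follow from the lower bound on $\omega$.

Let $V$ be the convex envelope of $W=U+\frac12|\cdot|^2$, and put $F=V-\frac12|\cdot|^2$. Since $L+\frac12|\cdot|^2$ is a convex minorant of $W$, we get $L\le F\le U$. This implies (17). Furthermore,

$$V(y)=\inf\sum_j\lambda_jW(y+v_j),$$

taken over finite convex combinations with $\sum_j\lambda_jv_j=0$. Each function under this infimum becomes concave when $|y|^2$ is subtracted. Hence $F-\frac12|\cdot|^2$ is concave, while $F+\frac12|\cdot|^2$ is convex.

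The mollifications of $F$ therefore have Hessians between $-I$ and $I$. Passing to the limit, $F$ has a 1-Lipschitz gradient. Finally, $L\le F\le U$ gives $|F(y)-a^ty|\le\frac12|y|^2$, whence $\nabla F(0)=a$. □

**Proposition 4:** Let $k$ be sufficiently large, $d=k^{-7/k}$ and $Z=2k^{-2}\mathbb Z^k$. Then there is a set $B\subset\mathbb R^k$ such that for each $z\in Z$ some $b_z\in B$ satisfies

$$d\le|b_z-z|\le1,\qquad \mathrm{dist}(2z-b_z,B)\ge d. \tag{18}$$

**Proof:** We work on the torus $\mathbb R^k/4\mathbb Z^k$, on which $Z$ has $(2k^2)^k$ points. Let $p$ be the fraction of the volume occupied by a unit ball. This ball contains a cube of side $2/\sqrt k$, so $p\ge(2\sqrt k)^{-k}$. Draw $m=\lceil k^3/p\rceil$ independent uniform points $b_1,\dots,b_m$. For $k\ge2$,

$$mpd^k\le(mp)^2d^k\le(k^3+1)^2k^{-7}\le1. \tag{19}$$

Fix $z\in Z$. Call an index $i$ *eligible* if the distance from $b_i$ to $z$ lies in $[d,1]$. Call a pair $(i,j)$ with $i\ne j$ a *conflict* if $i$ is eligible and $b_i+b_j-2z$ has distance less than $d$ from $0$. With $t=3k$, consider three bad events.

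(a) *Fewer than $2t^2$ indices are eligible.* Their number is binomial with mean $\kappa=mp(1-d^k)\ge k^3/2$. By Chernoff's inequality it is below $\kappa/2$ with probability at most $e^{-\kappa/8}$. For $k\ge72$ we have $2t^2\le\kappa/2$, so (a) has probability at most $e^{-k^3/16}$.

(b) *There are $t$ conflicts involving $2t$ distinct indices.* A given pair is a conflict with probability at most $p^2d^k$, and disjoint pairs are independent. By (19), the probability of (b) is at most $(m^2p^2d^k)^t/t!\le1/t!$.

(c) *Some $j$ is the second entry of $t$ conflicts.* Conditioning on $b_j$ and using (19), we bound this probability by $m(mpd^k)^t/t!\le m/t!$.

Since $t!\ge(3k/e)^{3k}\ge k^{3k}$, the probability that a bad event occurs for some $z$ is at most

$$(2k^2)^ke^{-k^3/16}+(k^3+2)\big(4/\sqrt k\big)^k .$$

This is less than one for large $k$. Fix an outcome without bad events.

Suppose that, for some $z$, every eligible index is the first entry of a conflict. Take a maximal family of pairwise disjoint conflicts. As (b) fails, it involves a set $T$ of at most $2(t-1)$ indices. By maximality, each eligible index outside $T$ is in conflict with some $j\in T$. As (c) fails, there are at most $|T|+(t-1)|T|<2t^2$ eligible indices. This is event (a), a contradiction.

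So each $z$ has an eligible index $i$ which is the first entry of no conflict. Let $B$ be the periodic lift of $\{b_1,\dots,b_m\}$ to $\mathbb R^k$. Let $b_z$ be the lift of $b_i$ within distance one of $z$. Then $2z-b_z$ has distance at least $d$ from all lifts of the points $b_j$, $j\ne i$. Its distance from $b_z$ lies in $[2d,2]$, and hence its distance from the other lifts of $b_i$ is at least $2$. This proves (18). □

To pass to other norms we use **Dvoretzky's theorem** [5] in the following form. For every $k$ and $\theta\in(0,1)$ there is $n_0$ such that, for every $n\ge n_0$ and every norm $\|\cdot\|_*$ on $\mathbb R^n$, some linear map $J:\mathbb R^k\to\mathbb R^n$ satisfies

$$(1-\theta)|v|\le\|Jv\|_*\le|v|\qquad(v\in\mathbb R^k). \tag{20}$$

**Theorem 7:** For every $\varepsilon>0$ there is $n_0$ with the following property. For every $n\ge n_0$ and every norm on $\mathbb R^n$,

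$$\big(\sqrt{8/3}-\varepsilon\big)\sqrt{\gamma\Delta}\le A^\circ\le\sqrt{8/3}\,\sqrt{\gamma\Delta} \tag{21}$$

whenever $\Delta/\gamma>0$ is sufficiently small, depending on $\varepsilon$ and the norm.

**Proof:** The upper bound is Theorem 3(i).

Fix a large $k$, and let $d$, $Z$ and $b_z$ be as in Proposition 4. Put $a_z=2z-b_z$. Let $F_z$ be the function which Proposition 3 assigns to the pair $a_z,b_z$. By (17), $|F_z|\le\frac12$.

For any $z,z'\in Z$, (18) gives $|a_z-b_{z'}|\ge d$. Hence $|y-a_z|^2+|y-b_{z'}|^2\ge d^2/2$ for all $y$. Using (17) and $d\le1$ we find

$$F_z(y)-F_{z'}(y)\le\mu(|y-a_z|)+\mu(|y-b_{z'}|)\le\max\Big(\frac34,\ 1-\frac{d^2}4\Big)=1-\frac{d^2}4. \tag{22}$$

Every $y\in\mathbb R^k$ lies within $1/k$ of some $z\in Z$, and for this $z$,

$$|\nabla F_z(y)|\ge d-1/k. \tag{23}$$

Now fix $\theta\in(0,1)$, and let $n$ be large enough for (20) to hold with the dual of the given norm. By duality, $|J^tx|\le\|x\|$. Let $w$ be a positive multiple of $\sqrt{1+\|x\|_2^2}$. We take it so small that $\|\nabla w\|_*\le\theta$ and that $w$ satisfies (3) on $\mathbb R^n$ with constant $\theta$. Define

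$$f_z(x)=F_z(J^tx)+w(x)\qquad(x\in\mathbb R^n,\ z\in Z),$$

and put

$$\gamma_0=1+\theta,\qquad\Delta_0=\frac{4-d^2}8,\qquad a_0=(1-\theta)(d-1/k)-\theta .$$

We have $\nabla f_z(x)=J\nabla F_z(J^tx)+\nabla w(x)$, so each $f_z$ satisfies (3) with $\gamma_0$. By (22), any two of these functions differ by at most $2\Delta_0$. By (20) and (23), each $x$ has $\|\nabla f_z(x)\|_*\ge a_0$ for some $z$.

Let $c$ be the center of $\Omega$ and $\lambda=\sqrt{\gamma\Delta_0/(\gamma_0\Delta)}$. The rescaled functions

$$x\mapsto\frac\Delta{\Delta_0}\,f_z(\lambda(x-c))\qquad(x\in\Omega)$$

form an indistinguishable family for $\gamma$ and $\Delta$. If one of them is within $3\Delta$ of its minimum at $x$, comparison with its value at $c$ gives

$$w(\lambda(x-c))\le w(0)+1+3\Delta_0 .$$

Thus $x-c=O(1/\lambda)$, uniformly in $z$. For small $\Delta/\gamma$ all members therefore satisfy (6), and

$$A^\circ\ge\frac\Delta{\Delta_0}\,\lambda a_0=\frac{a_0}{\sqrt{\gamma_0\Delta_0}}\,\sqrt{\gamma\Delta}.$$

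As $k\to\infty$ and $\theta\to0$, the numbers $d$, $a_0$ and $\gamma_0$ tend to $1$, and $\Delta_0$ tends to $3/8$. So $k$ and $\theta$ can be chosen in terms of $\varepsilon$ alone such that (21) holds. □

**Remark 2.** For the Euclidean norm we may take $k=n$, $J=I$ and let $\theta\to0$. Then (21) holds with $\varepsilon=O(\ln n/n)$.

In any dimension and norm we may instead take $k=1$ and $a_z=z+1$, $b_z=z-1$ for all real $z$. The same proof, with $\Delta_0=\frac12$ and $a_0=1-2\theta$, gives the lower bound in (21) with $\sqrt2$ in place of $\sqrt{8/3}$.

## 5 Conclusions

The estimate of Elster and Neumaier has been brought to a form that no blind method can improve. A grid search attains $\gamma h/2+2\Delta/h$ in every dimension, and neither coefficient can be lowered without raising the other. Even full knowledge of $\gamma$ and $\Delta$ lowers the resulting constant $2$ by at most the fraction $2^{-n}$, which is below one percent for $n\ge7$. A blind method needs exactly $n+1$ candidates to be sure of holding a point of optimal order.

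With active bounds, the best dimension-free constant depends on the norm: it is $2$ for the maximum norm and $\sqrt8$ for the Euclidean norm. For interior problems this dependence disappears in high dimensions, and the constant is $\sqrt{8/3}$.

For methods that know $\gamma$ and $\Delta$, we have not found the exact constants in a fixed dimension $n\ge2$. We have also not treated randomized methods that may fail with positive probability. Finally, our algorithms are expensive, and the least number of evaluations needed to come close to the best constants remains open.
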